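\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\Pc}{\mathbb{P}_c}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Learning Rates for\\
Controlled Stochastic Differential Equations}
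\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brogat-Motte, Bonalli, and Rudi estimate the coefficients of a controlled
stochastic differential equation (SDE)
\[
dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dW_t
\]
by fitting the Fokker--Planck equation to estimated densities, at $K$ sampled
controls and $N$ sampled state-time points. They prove that the learned density
flow has $L^2$ error of order $K^{-1/2}+N^{-1/2}$, up to logarithms. We give a
short proof of this theorem. It compares the objective at the estimator and at
the true coefficients, then passes from the sample to the population by a
one-sided covariance bound, which we derive from the spectral theorem. It uses no
auxiliary estimator, resolvent identity, or operator Bernstein inequality. The
resulting bound has fewer logarithms, holds uniformly in time, and allows less
accurate density estimates. We also obtain refined and uniform-in-control rates
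from the same lemmas.
\end{abstract}

\section{Introduction}\label{sec:intro}

A model of a controlled system is usually learned from a few inputs and then used
under others. Its value depends on how well it predicts the response to inputs
that were never observed. For systems driven by noise, a natural model is the SDE
\begin{equation}\label{eq:sde}
dX(t)=b(t,X(t),u(t))\,dt+\sigma(t,X(t),u(t))\,dW(t),\qquad X(0)\sim p_0,
\end{equation}
with state $X(t)\in\R^n$, control $u(t)\in\R^d$, and $t\in[0,T]$.

\citet{BBR}, abbreviated BBR below, learn $b$ and $a=\sigma\sigma^\top$ in two
stages. The first estimates the density of $X(t)$ under each of $K$ random
controls. The second fits the Fokker--Planck equation to these estimates at $N$
random points, by kernel ridge regression with a positivity constraint on the
diffusion. Their main theorem bounds the $L^2$ distance between the learned and
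true density flows, on average over a new control.

Their proof joins the estimator to the truth through four unconstrained ridge
estimators, each known in closed form. The successive differences are controlled
by resolvent identities and by Bernstein inequalities for vectors and operators.
Separate arguments remove the positivity constraint, bound the norm of the
estimator, and make a parabolic stability constant uniform over controls.

\paragraph{Contributions.}
We prove the theorem without this decomposition. The true coefficients solve the
Fokker--Planck equation exactly, so their objective value is of the order of the
regularization parameter. The same then holds for the minimizer. This one
comparison bounds both its norm and its residual on the sample, and the
constraint plays no part in it. It remains to bound the population residual by a
multiple of the sample residual, for which a one-sided covariance bound is
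enough. We prove that bound directly, as well as the stability estimate. The only
result about SDEs that we cite is the existence of regular densities.

The outcome is Theorem~\ref{thm:main}, which is stronger than the theorem of BBR
(Corollary~\ref{cor:bbr}). Section~\ref{sec:refined} extends the argument to their
refined and uniform-in-control rates. For small failure probabilities, our version
of those two results differs from theirs in two respects, explained in
Remark~\ref{rk:refined}.

\subsection{Related Work}

\paragraph{Fokker--Planck matching.}
\citet{BR} introduced the method for uncontrolled SDEs. They bound the regularized
objective at the minimizer and conclude by an energy estimate. We follow the same
plan, but their residual is integrated exactly, so no sampling step is needed
there. The controlled estimator, its feature map, and the two-level treatment of
the sample are due to BBR. \citet{Safe} study a related problem with adaptively
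chosen controls. We know of no other proof of the theorem of BBR.

\paragraph{Kernel least squares.}
The analysis of BBR belongs to the integral-operator approach \citep{CDV,FS}, which
has also been used for noiseless data \citep{LPW} and for differential
observations \citep{PIKS}. Comparing objective values is the classical ``basic
inequality'' \citep{vdG}. Combining it with a comparison of discrete and
continuous norms is standard in least-squares approximation \citep{CDL}.

\paragraph{Matrix concentration.}
Dimension-free bounds such as our Lemma~\ref{lem:cov} are known. \citet{HKZ} derive
them from Lieb's concavity theorem. We borrow their device of taking the trace of
a nonnegative function that vanishes at zero. We combine it with the exchangeable
pairs of \citet{Chatterjee} and the mean value trace inequality of
\citet[Lemma~3.4]{MJCFT}; see also \citet{Tropp} for exchangeable pairs in
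lower-tail bounds. These methods usually integrate a differential inequality for
a moment generating function. Since we can afford to lose a factor of two, the
sign of a single expectation suffices.

\subsection{Paper Organization}

Sections~\ref{sec:setting} and~\ref{sec:method} recall the problem and the
estimator. Section~\ref{sec:guarantees} states the rates, and
Appendix~\ref{app:proofs} contains the proofs.

\section{Problem Setting}\label{sec:setting}

\paragraph{Controls and density flows.}
The controls form a measurable family of deterministic functions
$u_\theta:[0,T]\to\R^d$, indexed by a finite-dimensional parameter
$\theta\in\Theta$ with law $\Pc$. We write $p(\theta)=p(\theta,\cdot,\cdot)$ for the
density flow of \eqref{eq:sde} under $u_\theta$.

\paragraph{Dataset.}
The parameters $\theta_1,\dots,\theta_K$ are i.i.d.\ with law $\Pc$. Trajectories
observed under $u_{\theta_k}$ give an estimate $\hat p_k$ of $p(\theta_k)$. BBR use
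the estimator of \citet{BR}; its construction will not matter here. Fix a bounded
Lipschitz domain $D\subset\R^n$. The points $z_1,\dots,z_N$ are i.i.d.\ uniform on
$\cZ\triangleq[0,T]\times D$ and independent of the data. Expectations over
$\theta\sim\Pc$ and over a uniform $z\in\cZ$ are written $\E_\theta$ and $\E_z$.

\paragraph{First-stage error.}
For a function $q(t,x)$, define pointwise
\[
|q|_*\triangleq\Big(|\partial_tq|^2+\sum_{|\nu|\le2}|\partial_x^\nu q|^2\Big)^{1/2}.
\]
The accuracy of the first stage is measured, as in BBR, by
\[
\varepsilon\triangleq\max_{k\le K}
\big\|\,|\hat p_k-p(\theta_k)|_*\big\|_{L^2([0,T]\times\R^n)} .
\]

\paragraph{Conventions.}
Constants $c$ may change from line to line. They depend on the model and on the
constants in the assumptions, but not on $K$, $N$, $\theta$, the regularization
parameter $\lambda$, or the failure probability $\delta$. We write $x\lesssim y$
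for $x\le cy$, and $x\wedge y$ for $\min\{x,y\}$. Conditions on the first-stage
error are events. A statement ``if the condition holds, then the bound holds with
probability at least $1-\delta$'' means that the probability of the condition
holding and the bound failing is at most $\delta$.

\section{Estimation Method}\label{sec:method}

\subsection{Well-Posedness and Fokker--Planck Matching Inequality}

\paragraph{Hypothesis space.}
Fix $\kappa>0$, a cutoff $\xi\in C_c^\infty(D)$ with $0\le\xi\le1$, and a bounded
Lipschitz domain $V\subset\R^d$. Let $s_0\triangleq5+n+\lceil(d+1)/2\rceil$. Let
$\cH$ be the reproducing kernel Hilbert space of a continuous kernel on
$[0,T]\times D\times V$, continuously embedded in $H^{s_0}$, and let $\psi$ be its
feature map. A parameter $v=((v_i),(v_{ij}))$ in the separable Hilbert space
$\cG\triangleq\cH^n\times(\cH\otimes\cH)^{n\times n}$ defines the coefficients
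\[
b_v\triangleq\xi\,\big(\ip{v_i}{\psi}\big)_{i},\qquad
a_v\triangleq\kappa I_n+\xi\,\big(\ip{v_{ij}}{\psi\otimes\psi}\big)_{i,j},
\]
where products with $\xi$ are zero for $x\notin D$. Let $\cS\subset\cG$ be the
closed convex cone on which $(v_{ij})$ is a self-adjoint positive semidefinite
operator on $\cH^n$. Then $a_v\succeq\kappa I_n$ for $v\in\cS$.

\begin{assumption}[Regularity]\label{as:reg}
We have $p_0\in H^3(\R^n)$. Each $u_\theta$ belongs to $H^{s_0}([0,T];\R^d)$ and
takes values in $V$.
\end{assumption}

\begin{assumption}[Attainability]\label{as:attain}
There is $w\in\cS$ such that $(b,a)=(b_w,a_w)$.
\end{assumption}

Both are contained in Assumptions 1--6 of BBR.

\paragraph{Fokker--Planck residual.}
With the coefficients evaluated at $(t,x,u_\theta(t))$, set
\[
\cL_v^\theta q\triangleq\frac12\sum_{i,j}\partial_{x_ix_j}(a_{v,ij}\,q)
-\sum_i\partial_{x_i}(b_{v,i}\,q),\qquad
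\cR_v^\theta q\triangleq\cL_v^\theta q-\partial_tq .
\]
The residual is linear in $q$ and affine in $v$. Explicitly, with
$\psi_\theta(t,x)\triangleq\psi(t,x,u_\theta(t))$,
\begin{equation}\label{eq:affine}
\begin{aligned}
\cR_v^\theta q&=\tfrac\kappa2\Delta q-\partial_tq+\ip{v}{\Phi^\theta q},\\
\Phi^\theta q&\triangleq\Big(\big(-\partial_{x_i}(\xi q\,\psi_\theta)\big)_i,\
\big(\tfrac12\partial_{x_ix_j}(\xi q\,\psi_\theta\otimes\psi_\theta)\big)_{i,j}\Big).
\end{aligned}
\end{equation}
The Fokker--Planck feature map of BBR is
$\phi(\theta,z)\triangleq(\Phi^\theta p(\theta))(z)\in\cG$. Its covariances are
\[
C(\theta)\triangleq\E_z[\phi\otimes\phi],\qquad
C(z)\triangleq\E_\theta[\phi\otimes\phi],\qquad
C\triangleq\E_\theta\E_z[\phi\otimes\phi].
\]

\begin{lemma}[Fokker--Planck matching inequality]\label{lem:fp}
Under Assumptions~\ref{as:reg} and~\ref{as:attain}, for all $v\in\cS$ and
$\theta\in\Theta$, the SDE with coefficients $(b_v,a_v)$ has a density flow
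$p_v(\theta)$, and
\[
\err_v(\theta)\triangleq\sup_{t\in[0,T]}
\|p_v(\theta,t,\cdot)-p(\theta,t,\cdot)\|_{L^2(\R^n)}
\le e^{c(1+\|v\|^2)}\,\|C(\theta)^{1/2}(v-w)\| .
\]
\end{lemma}

\subsection{Estimator}

Let $\hE$ denote the average over the $KN$ pairs $(\theta_k,z_i)$. Under $\hE$, we
abbreviate $(\cR_v^{\theta_k}\hat p_k)(z_i)$ to $\cR_v\hat p$, and similarly for
other quantities. For a deterministic $\lambda>0$, the estimator of BBR is
$(\hat b,\hat a)\triangleq(b_{\hat w},a_{\hat w})$, where
\begin{equation}\label{eq:estimator}
\hat w\triangleq\argmin_{v\in\cS}\ \hE(\cR_v\hat p)^2+\lambda\|v\|^2 .
\end{equation}
The objective is continuous and strongly convex, so the minimizer exists and is
unique.

\begin{assumption}[Bounded derivatives]\label{as:bounded}
There is a constant $B$ such that $|p(\theta)|_*\le B$ and $|\hat p_k|_*\le B$ on
$\cZ$, for all $\theta$ and $k$.
\end{assumption}

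\begin{remark}[Role of Assumption~\ref{as:bounded}]
BBR work under the same condition, although they do not number it. It appears in
their lemma ``Bound all $\kappa$'s'', where it is taken as part of the regularity
of $p$ and of the construction of $\hat p_k$, and their constants depend on it. We
list it to make this dependence visible.
\end{remark}

\section{Learning Guarantees}\label{sec:guarantees}

We bound norms of $\err_{\hat w}$. These control the norms used by BBR, because
for $q\in\{2,\infty\}$,
\begin{equation}\label{eq:norms}
\|p_{\hat w}-p\|_{L^q(\Pc)L^2([0,T]\times\R^n)}
\le\sqrt T\,\|\err_{\hat w}\|_{L^q(\Pc)} .
\end{equation}

\subsection{$L^2$ Learning Rates}

\begin{theorem}[$L^2$ learning rates]\label{thm:main}
Suppose that Assumptions~\ref{as:reg}--\ref{as:bounded} hold. Let $K,N\ge1$,
$\delta\in(0,1]$, and
\begin{equation}\label{eq:lambda}
\lambda\ge\frac1N\log\frac{2N}\delta+\frac1K\log\frac{2K}\delta .
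\end{equation}
If $\varepsilon\wedge1\le\sqrt\lambda$, then with probability at least $1-\delta$,
\[
\|\err_{\hat w}\|_{L^2(\Pc)}\le c\sqrt\lambda .
\]
\end{theorem}

\begin{proof}[Sketch of proof]
At the feasible point $w$, the residual in \eqref{eq:estimator} comes only from
the first-stage error, so the objective is $O(\lambda)$. Hence $\|\hat w\|=O(1)$,
and the mean squared residual of $\hat w$ on the sample is $O(\lambda)$. The bound
$C\preceq4\hE[\phi\otimes\phi]+c\lambda I$ transfers this to the population, and
Lemma~\ref{lem:fp} applies. The full proof is in Appendix~\ref{app:main}.
\end{proof}

The theorem of BBR (their Section~4.1) corresponds to one choice of $\lambda$. Write
\[
\tau_m\triangleq\frac{\log(m/\delta)}{\sqrt m},\qquad P\triangleq K\wedge N .
\]

\begin{corollary}[The theorem of BBR]\label{cor:bbr}
Suppose that Assumptions~\ref{as:reg}--\ref{as:bounded} hold and that
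$P/\delta\ge2$. Set $\lambda=5\log(2/\delta)(\tau_N^2+\tau_K^2)$. If
$\varepsilon\le\tau_N^2+\tau_K^2$, then with probability at least $1-\delta$,
\[
\|p_{\hat w}-p\|_{L^2(\Pc)L^2([0,T]\times\R^n)}
\le c\log\frac2\delta\left(\frac{\log(N/\delta)}{\sqrt N}
+\frac{\log(K/\delta)}{\sqrt K}\right).
\]
\end{corollary}

\begin{proof}
We have $\lambda\ge3(\tau_N^2+\tau_K^2)$, and $\log(2x)\le3\log^2x$ for $x\ge2$. So
\eqref{eq:lambda} holds, and $(\varepsilon\wedge1)^2\le\varepsilon\le\lambda$. Apply
Theorem~\ref{thm:main} and \eqref{eq:norms}.
\end{proof}

The condition $P/\delta\ge2$ only excludes $P=1$ with $\delta>1/2$, where the
formulas degenerate because $\tau_1\to0$ as $\delta\to1$. Theorem~\ref{thm:main}
covers this case with $\log(2m/\delta)$ in place of $\log(m/\delta)$.

\begin{remark}[Improvements]
With equality in \eqref{eq:lambda}, the error is of order
$\sqrt{\log(2P/\delta)/P}$, uniformly in time. Up to logarithms, the first stage
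needs accuracy $P^{-1/2}$, where Corollary~\ref{cor:bbr} asks for $P^{-1}$.
\end{remark}

\subsection{Refined $L^2$ and $L^\infty$ Learning Rates}\label{sec:refined}

Faster rates hold under Assumptions 7 and 8 of BBR, which we state together.

\begin{assumption}[Source and embedding conditions]\label{as:emb}
There are $\alpha\in[0,1]$, $r,s\in[0,1)$, and $c_0>0$ such that
$\|C^{-\alpha/2}w\|<\infty$ and, for almost every $(\theta,z)$,
\[
\|C(\theta)^{-r/2}\phi(\theta,z)\|\le c_0,\qquad
\|C(z)^{-s/2}\phi(\theta,z)\|\le c_0 .
\]
\end{assumption}

Fix any constant $c_2>0$. The regularization parameter and the accuracy threshold
of BBR are
\begin{equation}\label{eq:lambda2}
\lambda=c_2\Big[(18c_0\tau_N^2)^{\frac1{1-r}}+(18c_0\tau_K^2)^{\frac1{1-s}}\Big],
\qquad
\eta\triangleq\tau_N^{\frac{2+\alpha}{1-r}}+\tau_K^{\frac{2+\alpha}{1-s}} .
\end{equation}
Let $\gamma\triangleq r\wedge s$ and
$\varepsilon_\infty\triangleq\max_k\sup_{\cZ}|\hat p_k-p(\theta_k)|_*\le2B$.

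\begin{theorem}[Refined and uniform-in-control rates]\label{thm:refined}
Suppose that Assumptions~\ref{as:reg}--\ref{as:emb} hold, that $P/\delta\ge2$, and
that $\lambda$ is given by \eqref{eq:lambda2}. Then, with probability at least
$1-\delta$,
\[
\|\err_{\hat w}\|_{L^2(\Pc)}\le c\,\Gamma\,\tau_P^{\frac{1+\alpha}{1-\gamma}},
\qquad
\|\err_{\hat w}\|_{L^\infty(\Pc)}\le c\,\Gamma\,\tau_P^{\frac{\alpha+\gamma}{1-\gamma}},
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] $\varepsilon\le\eta$ and $\delta\ge\lambda$, with $\Gamma=1$;
\item[(ii)] $\varepsilon+N^{-1}\varepsilon_\infty\le\eta$, with
$\displaystyle\Gamma=\log\frac2\delta\cdot
\exp\Big(\frac{c\,\varepsilon_\infty\log(2/\delta)}{\log(2+1/\lambda)}\Big)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with BBR]\label{rk:refined}
BBR state these bounds with $\Gamma=\log(2/\delta)$, under the condition in (ii).
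For $\delta\ge\lambda$, case (i) implies their statements. For $\delta<\lambda$,
case (ii) differs from them in two respects.

First, their appendix defines $\varepsilon_\infty$ with an $L^2$ norm in time,
although their Section~4.5 describes it as uniform in time.
Appendix~\ref{app:example} shows that, with the $L^2$ definition, the bound can
fail for first-stage estimates satisfying Assumption~\ref{as:bounded}.

Second, $\Gamma$ contains an exponential factor, which comes from the constant in
Lemma~\ref{lem:fp}. It is bounded independently of $K$ and $N$, and also of
$\delta$ when $\delta\ge\lambda^A$ for a fixed $A>0$. We do not remove it for
smaller $\delta$. The proof of BBR contains a factor of the same origin, their
$C_{\mathrm{FP}}(R_\delta)$, which they show to be independent of $K$ and $N$ only.

Neither point concerns Theorem~\ref{thm:main} or Corollary~\ref{cor:bbr}.
\end{remark}

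\section{Conclusion}

The $L^2$ learning rate of Fokker--Planck matching follows from a comparison of
objective values, a one-sided covariance bound, and an energy estimate. The proof
of Theorem~\ref{thm:main} uses only that the estimator lies in $\cS$ and has
objective value $O(\lambda)$. It therefore also covers approximate minimizers. As
in BBR, the accuracy and boundedness of the density estimates are hypotheses.
Deriving them from the number of trajectories and observation times is a separate
problem.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Organization of the Proofs}

Section~\ref{app:fp} proves Lemma~\ref{lem:fp}. Section~\ref{app:main} proves
Theorem~\ref{thm:main}, using two concentration inequalities that are proved in
Section~\ref{app:conc}. These three sections make up the whole proof of the main
result. Sections~\ref{app:refined} and~\ref{app:example} concern only the refined
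rates.

\subsection{Existence of Densities and Proof of Lemma~\ref{lem:fp}}\label{app:fp}

The following existence result is contained in \citet[Theorems~3.1--3.4]{BR}.

\begin{proposition}\label{prop:exist}
Let $j_0\triangleq4+\lfloor n/2\rfloor$. Let $b$ and $a-\kappa I_n$ be functions of
$(t,x)$ in $H^{j_0}([0,T]\times\R^n)$, with $a$ symmetric and $a\succeq\kappa I_n$,
and let $p_0\in H^3(\R^n)$ be a probability density. Then the SDE with coefficients
$(b,a^{1/2})$ and initial law $p_0$ has a unique solution. Its marginals have
densities $q\in H^1(0,T;L^2(\R^n))\cap L^2(0,T;H^2(\R^n))$, which satisfy
$q(0)=p_0$ and solve the Fokker--Planck equation almost everywhere.
\end{proposition}

\paragraph{Smoothness of the coefficients.}
Since $s_0-(1+n+d)/2\ge j_0+1$, the Sobolev embedding theorem shows that the unit
ball of $\cH$ is bounded in $C^{j_0,1/2}$. Hence $\psi$, and with it
$\psi\otimes\psi$, is of class $C^{j_0}$ with bounded derivatives. Each $u_\theta$
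is also $C^{j_0}$. So $b_v$ and $a_v-\kappa I_n$, evaluated along $u_\theta$, are
$C^{j_0}$ with compact support in $x$, and Proposition~\ref{prop:exist} applies to
every $v\in\cS$. Derivatives in $x$ do not act on $u_\theta$. Therefore
\eqref{eq:affine} gives, pointwise and uniformly in $\theta$,
\begin{equation}\label{eq:pointwise}
\|\Phi^\theta q\|\lesssim|q|_*,\qquad
|\cR_v^\theta q|\lesssim(1+\|v\|)\,|q|_* .
\end{equation}
Since $\cR_w^\theta p(\theta)=0$, it also gives
\begin{equation}\label{eq:exact}
\cR_v^\theta p(\theta)=\ip{v-w}{\phi(\theta,\cdot)} .
\end{equation}
This identity holds almost everywhere, hence almost surely at the sample points.

\begin{proof}[Proof of Lemma~\ref{lem:fp}]
Put $\rho\triangleq p_v(\theta)-p(\theta)$, $f\triangleq\cR_v^\theta p(\theta)$, and
$F_i\triangleq b_{v,i}-\frac12\sum_j\partial_{x_j}a_{v,ij}$. Then
$\|F\|_\infty\lesssim\|v\|$, $\rho(0)=0$, and
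\[
\partial_t\rho=\cL_v^\theta\rho+f
=\operatorname{div}\big(\tfrac12a_v\nabla\rho-F\rho\big)+f .
\]
Multiply by $2\rho$ and integrate by parts over $\R^n$. For almost every $t$,
\[
\frac{d}{dt}\|\rho\|_2^2
\le-\kappa\|\nabla\rho\|_2^2+2\|F\|_\infty\|\rho\|_2\|\nabla\rho\|_2
+2\|f\|_2\|\rho\|_2
\le\Big(1+\frac{\|F\|_\infty^2}\kappa\Big)\|\rho\|_2^2+\|f\|_2^2 .
\]
By \eqref{eq:exact}, $f$ vanishes for $x\notin D$ and
$\int_0^T\|f\|_2^2\,dt=T|D|\,\|C(\theta)^{1/2}(v-w)\|^2$. Gr\"onwall's lemma gives
the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Define the pointwise first-stage error, and its size relative to $\lambda$, by
\[
h_k\triangleq|\hat p_k-p(\theta_k)|_*,\qquad
\omega\triangleq1+\lambda^{-1}\hE h^2 .
\]
By Assumption~\ref{as:bounded} and \eqref{eq:pointwise}, $h_k\le2B$ on $\cZ$, and
$\|\phi\|^2\le\Lambda$ for a constant $\Lambda>0$.

\paragraph{1. Comparison with the true coefficients.}
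By linearity and \eqref{eq:exact},
$\cR_v\hat p=\ip{v-w}{\phi}+\cR_v(\hat p-p)$. So \eqref{eq:pointwise} gives
\begin{equation}\label{eq:perturb}
\big|\cR_v\hat p-\ip{v-w}{\phi}\big|\lesssim(1+\|v\|)\,h .
\end{equation}
Since $w\in\cS$, the minimality of $\hat w$ and \eqref{eq:perturb} at $v=w$ yield
\[
\hE(\cR_{\hat w}\hat p)^2+\lambda\|\hat w\|^2
\le\hE(\cR_w\hat p)^2+\lambda\|w\|^2\lesssim\omega\lambda .
\]
Using \eqref{eq:perturb} again, now at $v=\hat w$, we obtain for any $\lambda>0$
\begin{equation}\label{eq:basic}
\|\hat w\|^2\lesssim\omega,\qquad
\hE\ip{\hat w-w}{\phi}^2\lesssim\omega^2\lambda .
\end{equation}

\paragraph{2. Bound on $\omega$.}
Given the data, the variables $y_i\triangleq K^{-1}\sum_kh_k(z_i)^2$ are i.i.d.\ in
$[0,4B^2]$, with mean $\lesssim(\varepsilon\wedge1)^2\le\lambda$. By
Lemma~\ref{lem:scalar} with $u=2$, with probability at least $1-\delta/3$,
\[
\hE h^2\lesssim\lambda+N^{-1}\log(3/\delta)\lesssim\lambda,
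\qquad\text{that is,}\qquad\omega\lesssim1 .
\]

\paragraph{3. From the sample to the population.}
The operators $C(\theta_k)$ are i.i.d.\ with mean $C$. Call their average $C_K$.
Given the $\theta_k$, the $N$ operators
$K^{-1}\sum_k(\phi\otimes\phi)(\theta_k,z_i)$ are i.i.d.\ with mean $C_K$, and their
average is $\hE[\phi\otimes\phi]$. All these operators are positive with trace at
most $\Lambda$. Apply Lemma~\ref{lem:cov} to each family, with $L=\Lambda$ and
failure probability $\delta/3$. Since $3+m/(2\delta)\le(2m/\delta)^2$,
condition \eqref{eq:lambda} gives
\[
C\preceq2C_K+12\Lambda\lambda I\preceq4\hE[\phi\otimes\phi]+36\Lambda\lambda I .
\]

\paragraph{Conclusion.}
With probability at least $1-\delta$, the bounds of Steps 2 and 3 hold together.
Then \eqref{eq:basic} gives $\|\hat w\|\lesssim1$, and Lemma~\ref{lem:fp} gives
\[
\E_\theta\err_{\hat w}(\theta)^2\lesssim\|C^{1/2}(\hat w-w)\|^2
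\le4\hE\ip{\hat w-w}{\phi}^2+36\Lambda\lambda\|\hat w-w\|^2\lesssim\lambda .
\]
This proves the theorem.\qed

\subsection{Concentration Inequalities}\label{app:conc}

The first inequality is the scalar Chernoff bound.

\begin{lemma}\label{lem:scalar}
Let $y_1,\dots,y_N$ be i.i.d.\ in $[0,L]$, and let $u>0$. With probability at least
$1-\delta$,
\[
\frac1N\sum_{i=1}^Ny_i\le\frac{u\,\E y_1+LN^{-1}\log(1/\delta)}{\log(1+u)} .
\]
\end{lemma}

\begin{proof}
We may assume $L=1$. By convexity, $(1+u)^y\le1+uy$ on $[0,1]$. Hence
$\E(1+u)^{\sum_iy_i}\le e^{uN\E y_1}$, and Markov's inequality applies.
\end{proof}

\begin{lemma}[One-sided covariance bound]\label{lem:cov}
Let $A_1,\dots,A_m$ be i.i.d.\ self-adjoint operators on a separable real Hilbert
space, with $0\preceq A_i\preceq LI$. Suppose that their mean $\Sigma$ has trace at
most $\Lambda$. With probability at least $1-\delta$,
\[
\Sigma\preceq\frac2m\sum_{i=1}^mA_i
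+\frac{6L}m\log\Big(3+\frac{m\Lambda}{6L\delta}\Big)I .
\]
\end{lemma}

\begin{proof}
It suffices to treat matrices. Indeed, compression to the span of the first $j$
vectors of an orthonormal basis preserves the hypotheses. The failure events
increase with $j$, and outside their union the inequality holds by density. After
rescaling, $L=1/3$, and we must show that, with probability at least $1-\delta$,
\[
Y\triangleq\sum_{i=1}^m\big(\tfrac12\Sigma-A_i\big)\preceq tI,
\qquad t\triangleq\log\Big(3+\frac{m\Lambda}{2\delta}\Big).
\]

Let $Y'$ be obtained from $Y$ by replacing $A_1$ with an independent copy $A_1'$.
Take orthonormal eigenbases $(\mathbf e_i)$ of $Y$ and $(\mathbf e_j')$ of $Y'$,
with eigenvalues $(y_i)$ and $(y_j')$. Then
$\ip{\mathbf e_i}{(Y-Y')\mathbf e_j'}=(y_i-y_j')\ip{\mathbf e_i}{\mathbf e_j'}$.
By convexity of the exponential, $(y-y')(e^y-e^{y'})\le\frac12(y-y')^2(e^y+e^{y'})$
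for real $y,y'$. Therefore
\begin{align*}
\Tr\big[(Y-Y')(e^Y-e^{Y'})\big]
&=\sum_{i,j}(y_i-y_j')(e^{y_i}-e^{y_j'})\ip{\mathbf e_i}{\mathbf e_j'}^2\\
&\le\tfrac12\Tr\big[(Y-Y')^2(e^Y+e^{Y'})\big].
\end{align*}
Take expectations. The pair $(Y,Y')$ is exchangeable and $Y-Y'=A_1'-A_1$, so
\[
2\,\E\Tr\big[(A_1'-A_1)e^Y\big]\le\E\Tr\big[(A_1'-A_1)^2e^Y\big]
\le\tfrac23\,\E\Tr\big[(A_1'+A_1)e^Y\big],
\]
where we used $(A_1'-A_1)^2\preceq2(A_1')^2+2A_1^2\preceq\frac23(A_1'+A_1)$. As
$A_1'$ is independent of $Y$, this rearranges to
$\E\Tr[(\frac12\Sigma-A_1)e^Y]\le0$. The same holds for each $A_i$, and summing gives
$\E\Tr[Ye^Y]\le0$. Consequently,
\[
\E\Tr\big[Y(e^Y-I)\big]\le-\E\Tr Y\le m\Lambda/2 .
\]
The function $y(e^y-1)$ is nonnegative on $\R$, and at least $e^t-1$ for $y\ge t$,
since $t\ge1$. By Markov's inequality, $Y$ has an eigenvalue above $t$ with
probability at most $m\Lambda/(2(e^t-1))\le\delta$.
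\end{proof}

\subsection{Proof of Theorem~\ref{thm:refined}}\label{app:refined}

We keep $h$, $\omega$, $\Lambda$, and $C_K$ from Section~\ref{app:main}. For $m\ge P$,
the inequality $\log(m/P)\le\sqrt{m/P}$ gives $\tau_m\le\tau_P+P^{-1/2}\le3\tau_P$.
Hence $1\wedge\lambda\lesssim\tau_P^{2/(1-\gamma)}$. It thus suffices to bound the
two errors by $c\Gamma(1\wedge\lambda)^{(1+\alpha)/2}$ and
$c\Gamma(1\wedge\lambda)^{(\alpha+\gamma)/2}$, respectively. If $\lambda\ge1$, then
$\omega\lesssim1$, and both bounds follow from \eqref{eq:basic} and
Lemma~\ref{lem:fp}. Assume now that $\lambda<1$, and put
\[
g\triangleq\hat w-w,\qquad\|g\|_\lambda^2\triangleq\ip{g}{(C+\lambda I)g}.
\]
Assumption~\ref{as:emb} will be used only through the scalar inequality
\begin{equation}\label{eq:power}
x^\beta\le\mu^{\beta-1}(x+\mu),\qquad x\ge0,\quad\mu>0,\quad\beta\in[0,1].
\end{equation}

\paragraph{1. From the sample to the population.}
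The embedding conditions give $\phi\otimes\phi\preceq c_0^2C(z)^s$ and
$\phi\otimes\phi\preceq c_0^2C(\theta)^r$. Apply \eqref{eq:power}, then average the
first bound over $z$ and the second over the $\theta_k$. Almost surely,
\begin{equation}\label{eq:dominated}
C(\theta)\preceq c_0^2\mu^{s-1}(C+\mu I),\qquad
\frac1K\sum_k(\phi\otimes\phi)(\theta_k,z)\preceq c_0^2\mu^{r-1}(C_K+\mu I).
\end{equation}
So the two families of Section~\ref{app:main} satisfy
$A_i\preceq c_0^2\mu^{\beta-1}(\Sigma+\mu I)$, with $(m,\beta,\Sigma)$ equal to
$(K,s,C)$ and $(N,r,C_K)$, respectively. Apply Lemma~\ref{lem:cov} to the operators
$(\Sigma+\mu I)^{-1/2}A_i(\Sigma+\mu I)^{-1/2}$, whose mean has trace at most
$\Lambda/\mu$. With probability at least $1-\delta/4$,
\[
\Sigma\preceq\frac2m\sum_iA_i+\vartheta(\Sigma+\mu I),\qquad
\vartheta\triangleq\frac{6c_0^2}{m\mu^{1-\beta}}
\log\Big(3+\frac{2m\Lambda}{3c_0^2\mu^\beta\delta}\Big).
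\]
Take $\mu=c_3\lambda$ with $c_3\ge1$. By \eqref{eq:lambda2},
$m\lambda^{1-\beta}\gtrsim\log(m/\delta)$. In particular
$\mu\gtrsim m^{-1/(1-\beta)}$, so the logarithm in $\vartheta$ is
$\lesssim\log(m/\delta)$. Thus $\vartheta\lesssim c_3^{\beta-1}$, with a constant
independent of $c_3$. Fix $c_3$ so that $\vartheta\le1/2$ for both families. With
probability at least $1-\delta/2$,
\begin{equation}\label{eq:cov2}
C\preceq4C_K+\mu I\preceq16\hE[\phi\otimes\phi]+5c_3\lambda I .
\end{equation}

\paragraph{2. Comparison with the true coefficients.}
To exploit the source condition, we use first-order optimality. BBR use the same
inequality to bound $\|\hat w\|$; we keep its quadratic term. Let
$\hat\phi\triangleq\Phi\hat p$, so that $\|\hat\phi\|\lesssim1$ and
$\|\hat\phi-\phi\|\lesssim h$ by \eqref{eq:pointwise}. Set
\[
J^2\triangleq\hE\ip{g}{\hat\phi}^2+\lambda\|g\|^2,\qquad
\bar h\triangleq(\hE h^2)^{1/2}\wedge\lambda^{-1/2}\hE h .
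\]
Then \eqref{eq:cov2} gives $\|g\|_\lambda\lesssim\sqrt\omega\,J$. Since $\cS$ is
convex, the derivative of the objective at $\hat w$ in the direction $-g$ is
nonnegative. As $\cR_{\hat w}\hat p=\cR_w\hat p+\ip{g}{\hat\phi}$, this reads
\[
J^2\le-\hE\big[\cR_w\hat p\,\ip{g}{\hat\phi}\big]-\lambda\ip{w}{g}.
\]
Recall that $|\cR_w\hat p|\lesssim h$. The first term is therefore
$\lesssim\bar hJ$, by the Cauchy--Schwarz inequality and by
$|\ip{g}{\hat\phi}|\lesssim\lambda^{-1/2}J$. By the source condition and
\eqref{eq:power}, the second term is
$\lesssim\lambda\|C^{\alpha/2}g\|\le\lambda^{(1+\alpha)/2}\|g\|_\lambda$. Hence
$J\lesssim\bar h+\sqrt\omega\,\lambda^{(1+\alpha)/2}$, and
\begin{equation}\label{eq:g}
\|g\|_\lambda\lesssim\sqrt\omega\,\bar h+\omega\lambda^{(1+\alpha)/2}
\lesssim\lambda^{(1+\alpha)/2}+\bar h+\lambda^{-1/2}\hE h^2 .
\end{equation}

\paragraph{3. The first-stage error on the sample.}
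Condition on the data, and note that $\eta\lesssim\lambda^{1+\alpha/2}$. The
following bounds hold with probability at least $1-\delta/2$.

In case (i), Markov's inequality gives
$\hE h^2\lesssim\varepsilon^2/\delta\lesssim\lambda^{1+\alpha}$. So $\omega\lesssim1$,
and $\|g\|_\lambda\lesssim\lambda^{(1+\alpha)/2}$ by \eqref{eq:g}.

In case (ii), apply Lemma~\ref{lem:scalar} to $K^{-1}\sum_kh_k(z_i)$ with $u=2$, and
to $K^{-1}\sum_kh_k(z_i)^2$ with $u=1+1/\lambda$. Since
$\varepsilon+\varepsilon_\infty/N\lesssim\lambda^{1+\alpha/2}\le\lambda$, we obtain
\[
\hE h\lesssim\lambda^{1+\alpha/2}\log\frac2\delta,\qquad
\omega\lesssim1+\frac{\varepsilon_\infty\log(2/\delta)}{\log(2+1/\lambda)} .
\]
As $\hE h^2\le2B\,\hE h$, \eqref{eq:g} gives
$\|g\|_\lambda\lesssim\lambda^{(1+\alpha)/2}\log(2/\delta)$.

\paragraph{Conclusion.}
By Lemma~\ref{lem:fp} and \eqref{eq:basic},
$\err_{\hat w}(\theta)\le e^{c\omega}\|C(\theta)^{1/2}g\|$. In both cases,
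$e^{c\omega}\|g\|_\lambda\lesssim\Gamma\lambda^{(1+\alpha)/2}$. The $L^2$ bound follows
from $\E_\theta\|C(\theta)^{1/2}g\|^2\le\|g\|_\lambda^2$. The $L^\infty$ bound follows
from \eqref{eq:dominated} with $\mu=\lambda$, which gives
$\|C(\theta)^{1/2}g\|\le c_0\lambda^{(s-1)/2}\|g\|_\lambda$ for almost every $\theta$,
and from $s\ge\gamma$.\qed

\subsection{The Supremum in Time in $\varepsilon_\infty$}\label{app:example}

We show that the refined bound can fail if $\varepsilon_\infty$ is measured in
$L^2(0,T;L^\infty(\R^n))$. Take $n=1$, the constant kernel $1$, $\xi\not\equiv0$,
$w=0$, and a Gaussian $p_0$. Then $\cS=\R\times\R_+$, the flow $p$ solves the heat
equation, and $\phi=(-(\xi p)',\frac12(\xi p)'')$ does not depend on $\theta$. For
each $t$, the two components of $\phi$ are nonzero and orthogonal in $L^2(D)$. So
$C(\theta)=C$ is invertible, while $C(z)=\phi\otimes\phi$. Hence
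Assumption~\ref{as:emb} holds with $\alpha=0$ and $r=s=3/4$.

Let $K=N$ be large, $\delta=t_0=N^{-8}$, $f\triangleq(\xi p_0)'$, and
\[
\hat p_k(t,x)\triangleq p(t,x)+(t_0-t)_+f(x).
\]
Assumption~\ref{as:bounded} holds. Both $\varepsilon$ and the $L^2$-in-time version
of $\varepsilon_\infty$ are $O(N^{-4})=o(\eta)$. The refined bound would then give an
error $O(N^{-2}\log^5N)$ with probability at least $1-\delta$.

However, with probability of order $N^{-7}\gg\delta$, exactly one point $z_i=(t,x)$
has $t<t_0$, and that point has $|f(x)|\ge\|f\|_\infty/2$. There,
$\cR_0\hat p=f+O(t_0)$ and the first component of $\hat\phi$ is $-f+O(t_0)$. At the
other points, $\cR_0\hat p=0$. So the derivative of the objective in the first
coordinate has size $\gtrsim1/N$ at $0$. It vanishes at $\hat w$ and the Hessian is
bounded, so $\|\hat w\|\gtrsim1/N$. Finally, multiply the identity
$\ip{\hat w}{\phi}=\cR_{\hat w}(p-p_{\hat w})$ by
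$t(T-t)\ip{\hat w}{\phi}/\|\hat w\|$ and integrate by parts over $\cZ$. This gives
\[
\|\hat w\|\lesssim(1+\|\hat w\|)\,\|p_{\hat w}-p\|_{L^2([0,T]\times\R)} ,
\]
so the error is $\gtrsim1/N$ on this event.

\begin{thebibliography}{99}

\bibitem[Bonalli and Rudi(2025)]{BR}
R.~Bonalli and A.~Rudi.
Non-parametric learning of stochastic differential equations with non-asymptotic
fast rates of convergence.
\emph{Foundations of Computational Mathematics}, 2025.
doi:10.1007/s10208-025-09705-x, arXiv:2305.15557.

\bibitem[Brogat-Motte et~al.(2024)]{BBR}
L.~Brogat-Motte, R.~Bonalli, and A.~Rudi.
Learning controlled stochastic differential equations.
arXiv:2411.01982, 2024.

\bibitem[Brogat-Motte et~al.(2025)]{Safe}
L.~Brogat-Motte, A.~Rudi, and R.~Bonalli.
Safely learning controlled stochastic dynamics.
arXiv:2506.02754, 2025.

\bibitem[Brogat-Motte et~al.(2026)]{PIKS}
L.~Brogat-Motte, J.~Bona-Pellissier, G.~Meanti, and L.~Rosasco.
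Fast learning rates for physics-informed kernel methods.
arXiv:2609.18901, 2026.

\bibitem[Caponnetto and De~Vito(2007)]{CDV}
A.~Caponnetto and E.~De~Vito.
Optimal rates for the regularized least-squares algorithm.
\emph{Foundations of Computational Mathematics}, 7:331--368, 2007.

\bibitem[Chatterjee(2007)]{Chatterjee}
S.~Chatterjee.
Stein's method for concentration inequalities.
\emph{Probability Theory and Related Fields}, 138:305--321, 2007.

\bibitem[Cohen et~al.(2013)]{CDL}
A.~Cohen, M.~A. Davenport, and D.~Leviatan.
On the stability and accuracy of least squares approximations.
\emph{Foundations of Computational Mathematics}, 13:819--834, 2013.

\bibitem[Fischer and Steinwart(2020)]{FS}
S.~Fischer and I.~Steinwart.
Sobolev norm learning rates for regularized least-squares algorithms.
\emph{Journal of Machine Learning Research}, 21(205):1--38, 2020.

\bibitem[Hsu et~al.(2011)]{HKZ}
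D.~Hsu, S.~M. Kakade, and T.~Zhang.
Dimension-free tail inequalities for sums of random matrices.
arXiv:1104.1672, 2011.

\bibitem[Long et~al.(2024)]{LPW}
J.~Long, X.~Peng, and L.~Wu.
Optimal rates and saturation for noiseless kernel ridge regression.
arXiv:2402.15718, 2024.

\bibitem[Mackey et~al.(2014)]{MJCFT}
L.~Mackey, M.~I. Jordan, R.~Y. Chen, B.~Farrell, and J.~A. Tropp.
Matrix concentration inequalities via the method of exchangeable pairs.
\emph{The Annals of Probability}, 42(3):906--945, 2014.

\bibitem[Tropp(2025)]{Tropp}
J.~A. Tropp.
Comparison theorems for the minimum eigenvalue of a random positive-semidefinite
matrix.
arXiv:2501.16578, 2025.

\bibitem[van~de Geer(2000)]{vdG}
S.~van~de Geer.
\emph{Empirical Processes in M-Estimation}.
Cambridge University Press, 2000.

\end{thebibliography}

\end{document}
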